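\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
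\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Chaos and Superconcentration for Functionals of Gibbs Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattacharjee and O'Clarey proved that a Poisson functional is superconcentrated exactly when it is chaotic under the Ornstein--Uhlenbeck dynamics. We extend their theorem to finite Gibbs point processes with uniformly bounded interaction, perturbed by birth-and-death Glauber dynamics. Superconcentration implies chaos at every activity. Provided that chaotic functionals exist, the converse holds if and only if the dynamics has a uniform spectral gap. With or without a gap, chaos is equivalent to superconcentration of the increment of the functional over unit time. This last statement also holds in infinite volume for bounded Papangelou intensities of finite range. In the Poisson case our rates improve the known ones and are optimal up to absolute constants. For monotone functionals we also characterise chaos through a weighted pivotal set, without bounds on the add-one cost. As an application, we prove chaos at an exponential rate for small degrees and small components in dense random geometric graphs on repulsive Gibbs processes of finite range.
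\end{abstract}

\section{Introduction}\label{sec:intro}

The Poincar\'e inequality is usually the first tool used to bound the variance of a statistic of a random system, and sometimes it misses the true order. Chatterjee \cite{Cha} called this \emph{superconcentration}. He found that in Gaussian models it amounts to \emph{chaos}, the instability of an optimal structure under a slight perturbation of the disorder. Related results are now known for many models built from independent variables, see for instance \cite{ADS,Ngu,TV1}. Bhattacharjee and O'Clarey \cite{BO} proved the equivalence for Poisson functionals, and deduced that several random sets from stochastic geometry are chaotic.

Independence plays a specific part in these results. Chatterjee's abstract theorem \cite[Theorem 3.5]{Cha} covers reversible semigroups $(P_t)$ with a spectral gap, but it measures chaos by the Dirichlet form of $F$ against $P_tF$. To read this quantity as the overlap of two random sets, one uses the commutation relation $DP_t=e^{-t}P_tD$ between the semigroup and the gradient. For interacting particles the relation fails, because an added point changes the future of the others. The closest result for a dependent model that we know of is due to Tassion and Vanneuville \cite[Section 4.3]{TV2}. For increasing events of the Ising model and small times, they recover the pivotal interpretation of the derivative of the covariance, up to constants.

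The aim of this paper is to determine when the equivalence of \cite{BO} holds for arbitrary functionals of point processes with bounded interaction. We compare the generator of the system seen from a surviving particle with the operator that does intertwine with the gradient. The latter is an analogue of the Witten Laplacian of Helffer and Sj\"ostrand \cite{HS}. The associated Bochner identity has been used to prove spectral gaps in \cite{KL,BCDP,KKO}, and a Witten Laplacian method was recently applied to the decay of correlations of Gibbs point processes in \cite{Wit}. We claim no novelty for this operator. Our contribution is the comparison of variances with overlaps, which needs no smallness assumption on the interaction, together with its consequences.

Let $\X$ be a Borel space with a $\sigma$-finite measure $\lambda$. Let $\Pi$ be the image of $\sum_{n\ge0}\lambda^n/n!$ under $(x_1,\dots,x_n)\mapsto\sum_i\delta_{x_i}$. A \emph{finite Gibbs process} is a point process $\eta$ with $\E\,\eta(\X)^2<\infty$ that has a density $p$ with respect to $\Pi$, where $p(\mu+\delta_x)>0$ implies $p(\mu)>0$. We only consider configurations $\mu$ with $p(\mu)>0$. The \emph{Papangelou intensity} $\kappa(x,\mu)=p(\mu+\delta_x)/p(\mu)$ satisfies the Georgii--Nguyen--Zessin formula
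\begin{equation}\label{eq:GNZ}
\E\sum_{x\in\eta}h(x,\eta-\delta_x)=\E\int_\X h(x,\eta)\kappa(x,\eta)\,\lambda(\dd x)=:\int h\,\dd\Cm,\qquad h\ge0.
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Cm)$. The strength of the interaction is measured by
\begin{equation}\label{eq:b}
b=\sup_{(x,\mu):\,p(\mu+\delta_x)>0}\ \int_\X|\kappa(y,\mu+\delta_x)-\kappa(y,\mu)|\,\lambda(\dd y).
\end{equation}
For many standard models, $b$ is bounded uniformly in the volume at each fixed activity (Section \ref{sec:ex}).

\medskip
\noindent\textbf{Standing assumption.} Except in Sections \ref{sec:inf} and \ref{sec:infproof}, $\eta$ is either a finite Gibbs process with $b<\infty$, or a possibly infinite Poisson process with intensity $\lambda$. In the second case $\kappa\equiv1$ and $b=0$.
\medskip

Put $D_xF(\mu)=F(\mu+\delta_x)-F(\mu)$ and, for $x\in\mu$, $D^-_xF(\mu)=F(\mu)-F(\mu-\delta_x)$. Let
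\[
\cE(F)=\|DF\|^2=\E\sum_{x\in\eta}(D_x^-F(\eta))^2,
\]
and write $F\in\dom D$ if $\E F(\eta)^2+\cE(F)<\infty$. The \emph{spectral gap} $\gamma\ge0$ is the largest constant such that $\gamma\Var(F)\le\cE(F)$ on $\dom D$. For a Poisson process, $\gamma=1$.

\begin{definition}
A functional $F\in\dom D$ is \emph{$\eps$-superconcentrated} if $\Var(F)\le\eps\,\cE(F)$.
\end{definition}

We perturb $\eta=\eta^0$ by the \emph{Glauber dynamics} $(\eta^t)_{t\ge0}$. Each point dies at rate one, and new points are born at rate $\kappa(y,\eta^t)\lambda(\dd y)$. This process is stationary and reversible. For $\kappa\equiv1$ it is the Ornstein--Uhlenbeck dynamics. By $\eta\cap\eta^t$ we mean the particles of $\eta$ that are still alive at time $t$; for diffuse $\lambda$ this is almost surely the usual intersection. The \emph{overlap} of $v\in L^2(\Cm)$ is
\[
O_t(v)=\E\sum_{x\in\eta\cap\eta^t}v(x,\eta-\delta_x)\,v(x,\eta^t-\delta_x).
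\]
For example, $v=\one\{DF\ne0\}$ gives $O_t(v)=\E|\cP^0\cap\cP^t|$, where $\cP^t=\{x\in\eta^t:D_x^-F(\eta^t)\neq0\}$ is the \emph{pivotal set} of $F$.

\begin{definition}
A functional $F\in\dom D$ is \emph{$(\eps,\delta)$-chaotic} if $e^tO_t(DF)\le\eps\,\cE(F)$ for all $t\ge\delta$. A set-valued process $(\mathcal A^t)$ is \emph{$(\eps,\delta)$-chaotic} if $e^t\,\E|\mathcal A^0\cap\mathcal A^t|\le\eps\,\E|\mathcal A^0|$ for all $t\ge\delta$.
\end{definition}

For Poisson functionals this is \cite[Definition 1.2]{BO}, by \cite[Lemma 4.1]{BO}. The definition for sets in \cite{BO} is printed with the factor $e^{-t}$, but the proof of Corollary 2.3 there uses the stronger version given here.

\medskip
\noindent\textbf{Notation.} Consider processes $\eta_s$ and functionals $F_s$ of $\eta_s$ with $F_s\in\dom D$ and $\cE(F_s)>0$. The family $(F_s)$ is \emph{superconcentrated}, respectively \emph{chaotic}, if the corresponding definition holds with some $\eps_s\to0$, respectively $\eps_s,\delta_s\to0$, as $s\to\infty$. We write $f\ll g$ if $f/g\to0$, and $f\asymp g$ if $f/g$ stays between two positive constants. The closed ball of radius $r$ around $x$ is $B(x,r)$, and $\omega_d$ is the volume of the unit ball of $\R^d$.

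\section{Main results}\label{sec:main}

\subsection{Equivalence of chaos and superconcentration}\label{sec:eqv}

The interaction enters our bounds through the operator
\[
Hv(x,\mu)=\int_\X\big(\kappa(y,\mu)-\kappa(y,\mu+\delta_x)\big)\,v(y,\mu)\,\lambda(\dd y).
\]
It is symmetric on $L^2(\Cm)$ and has norm at most $b$ (Section \ref{sec:prelim}). Let $b_-,b_+\in[0,b]$ be the smallest nonnegative numbers with $-b_-\le H\le b_+$.

\begin{theorem}\label{thm:eqv}
Let $\eta$ satisfy the standing assumption and let $F\in\dom D$.
\begin{enumerate}[(i)]
\item If $F$ is $\eps$-superconcentrated, then it is $\big((1+b_+)\,e^{\delta-1}\eps/\delta,\ \delta\big)$-chaotic for every $\delta>0$.
\item If $\gamma>0$ and $F$ is $(\eps,\delta)$-chaotic for some $\eps\in(0,1)$ and $\delta>0$, then $F$ is $\eps'$-superconcentrated with
\[
\eps'=\Big(1+\frac{b_-}{\gamma}\Big)\Big(\eps+\frac{\delta}{\delta+\log(1/\eps)}\Big).
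\]
\end{enumerate}
Now let $(\eta_s)$ be a family of such processes, with interaction strengths $b_s$ and gaps $\gamma_s$, and assume $\sup_sb_s<\infty$.
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item A family $(F_s)$ is chaotic if and only if $\E\big(F_s(\eta_s^1)-F_s(\eta_s)\big)^2\ll\cE(F_s)$. In particular, every superconcentrated family is chaotic.
\item Suppose that at least one chaotic family exists. Then chaos and superconcentration are equivalent for all families if and only if $\liminf_{s\to\infty}\gamma_s>0$.
\end{enumerate}
\end{theorem}

For Poisson processes, \cite[Theorem 2.1]{BO} gives $e^\delta\eps/\delta$ in (i) and $\eps+\delta$ in (ii). So already in that case we gain a factor $e$ in (i), and a factor $\log(1/\eps)$ in the second term of (ii). In particular, (ii) yields superconcentration even if $\delta$ does not tend to zero.

The theorem follows from a substitute for the Poisson variance identity \cite[Theorem 2.2]{BO}. Set
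\[
S(F)=\int_0^\infty\E\Big[\sum_{x\in\eta\cap\eta^t}D_x^-F(\eta)\,D_x^-F(\eta^t)\Big]\dd t,\qquad
\cV(F)=\tfrac12\,\E\big(F(\eta^1)-F(\eta)\big)^2 .
\]

\begin{theorem}\label{thm:var}
For every $F\in\dom D$,
\begin{align}
\frac{S(F)}{1+b_+}&\le\Var(F)\le\Big(1+\frac{b_-}\gamma\Big)S(F),\label{eq:var}\\
\frac{S(F)}{2+b_+}&\le\cV(F)\le2\max(1,b_-)\,S(F).\label{eq:loc}
\end{align}
Only the upper bound in \eqref{eq:var} requires $\gamma>0$.
\end{theorem}

For $b=0$, \eqref{eq:var} is the identity $\Var(F)=S(F)$ of \cite{BO}. For $F=\eta(B)$, its lower bound reads $\Var\eta(B)\ge\E\eta(B)/(1+b_+)$, a non-hyperuniformity estimate of the kind proved in \cite{DF}.

The equivalence with chaos of a random set is proved in \cite[Corollary 2.3 and Remark 2.4]{BO} when the nonzero add-one costs are bounded away from zero and infinity. Both bounds can be dropped if each pivotal point is weighted. Define
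\[
\cW^t=\big\{(x,h):x\in\eta^t,\ 0<h\le(D_x^-F(\eta^t))^2\big\},
\]
and measure its size by counting measure in $x$ and Lebesgue measure in $h$. If $|DF|\in\{0,1\}$, then $\cW^t=\cP^t\times(0,1]$.

\begin{corollary}\label{cor:set}
Let $F\in\dom D$ satisfy $D_xF(\mu)D_xF(\mu')\ge0$ for all $x,\mu,\mu'$, as every monotone functional does. If $F$ is $(\eps,\delta)$-chaotic, then so is $\cW$. If $\cW$ is $(\eps,\delta)$-chaotic, then $F$ is $(\sqrt{2\eps},\delta)$-chaotic. Hence, if $\sup_sb_s<\infty$ and $\inf_s\gamma_s>0$, a family of such functionals is superconcentrated if and only if its weighted pivotal sets are chaotic.
\end{corollary}

\begin{remark}
Neither the sign condition nor the weights can be omitted. Take a Poisson process and disjoint sets $B_1,B_2$ of integer measure $s$. The functional $(-1)^{\eta(B_1)}$ is superconcentrated, although every point of $B_1$ is always pivotal. Next, $F=\eta(B_1)+s\one\{\eta(B_2)\ge s\}$ is increasing and superconcentrated, since $\Var(F)\le s+s^2$ and $\cE(F)\asymp s^{5/2}$. But $e^t\E|\cP^0\cap\cP^t|\ge s$ and $\E|\cP^0|=s+O(\sqrt s)$, so its unweighted pivotal set is not chaotic. Thus the last assertion of \cite[Corollary 2.5]{BO} needs a further hypothesis, such as a uniform upper bound on $|DF|$.
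\end{remark}

\begin{remark}[Optimality]
(a) Both constants in \eqref{eq:var} are attained by $F=\eta(\X)$, for which $S(F)=\cE(F)=\E F$. First let $\lambda(\X)=z$ and $\kappa(x,\mu)=\one\{\mu=0\}$. Then $b_+=z$ and $\Var(F)=\E F/(1+z)$. As $z\to\infty$, this $F$ is superconcentrated but not chaotic, so some bound on the interaction is needed in Theorem \ref{thm:eqv}(iii). Next let $\lambda(\X)=1$ and $\kappa(x,\mu)=1+\beta\mu(\X)$ with $0<\beta<1$. Then $b_-=\beta$, and $F$ is negative binomial with $\Var(F)=\E F/(1-\beta)$. Since $\gamma\ge1-b_-$ always holds (Proposition \ref{prop:key}), we get $\gamma=1-\beta$ and equality in the upper bound.

(b) Let $\eta$ be Poisson, and let $F_n$ belong to the $n$-th Wiener--It\^o chaos, with $\cE(F_n)=1$. For $m\ne n$, the functional $F=\sqrt w\,F_n+\sqrt{1-w}\,F_m$ has $\cE(F)=1$ and
\[
\Var(F)=\frac wn+\frac{1-w}m,\qquad e^tO_t(DF)=we^{-(n-1)t}+(1-w)e^{-(m-1)t}.
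\]
Letting $m\to\infty$ shows that the constant in (i) is the best possible when $\delta=1/n$. For (ii), take either $w=1$ and $n=\lceil1+\delta^{-1}\log(1/\eps)\rceil$, or $n=1$, $w\uparrow\eps$ and $m$ large. These choices show that $\eps'$ cannot be lowered by more than a factor $3$.
\end{remark}

\subsection{Finer variance estimates}\label{sec:fine}

The next result bounds the error made by applying the Poisson identities to an interacting process. Write $c_F(t)=\Cov(F(\eta),F(\eta^t))$.

\begin{theorem}\label{thm:fine}
For every $F\in\dom D$ and $t>0$,
\[
|O_t(DF)+c_F'(t)|\le b\,(1-e^{-t})\,\cE(F),\qquad
|S(F)-\Var(F)|\le b(1+b)\int_0^\infty c_F(\tau)\,\dd\tau .
\]
\end{theorem}

Suppose that $\sup_sb_s<\infty$ and $\inf_s\gamma_s>0$, and that $(F_s)$ is noise sensitive, meaning that $c_{F_s}(t)\ll\Var(F_s)$ for every $t>0$. Since $0\le c_F(t)\le e^{-\gamma t}\Var(F)$, dominated convergence gives $S(F_s)/\Var(F_s)\to1$. The Poisson variance identity is then asymptotically exact.

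\subsection{Gibbs processes in infinite volume}\label{sec:inf}

Let $\X=\R^d$ with Lebesgue measure. Let $\kappa(x,\mu)\in[0,z]$ depend on the locally finite configuration $\mu$ only through its restriction to $B(x,R)$. Assume that for each cube $\Lambda$, given $\eta|_{\Lambda^c}$, the restriction $\eta|_\Lambda$ is a finite Gibbs process with Papangelou intensity $\kappa(\cdot,\cdot+\eta|_{\Lambda^c})$. Uniqueness of the law of $\eta$ is not assumed. We recall the construction of the dynamics in Section \ref{sec:infproof}. The definitions of $\cE$, $O_t$, $S$ and $\cV$ are unchanged.

\begin{theorem}\label{thm:inf}
For such a process, \eqref{eq:loc} holds for all $F\in\dom D$, with $b_\pm$ replaced by $z\omega_dR^d$. The conclusions of Theorem \ref{thm:eqv}(iii) hold for families of functionals of $\eta$. If there is $\gamma>0$ with $c_F(1)\le e^{-\gamma}\Var(F)$ for all $F\in\dom D$, then chaos and superconcentration are equivalent.
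\end{theorem}

Section \ref{sec:app} contains examples and applications. The results stated above are proved in Section \ref{sec:proofs}.

\section{Applications}\label{sec:app}

\subsection{Processes with bounded interaction}\label{sec:ex}

\emph{Pair potentials.} In a bounded region of $\R^d$, let
\begin{equation}\label{eq:pair}
\kappa(x,\mu)=z\exp\Big(-\sum_{y\in\mu}\phi(|x-y|)\Big),\qquad\phi\ge0 .
\end{equation}
Then $b\le zC_\phi$, where $C_\phi=\int_{\R^d}(1-e^{-\phi(|x|)})\,\dd x$, and the same bound holds with any boundary condition. If $C_\phi<\infty$, as for hard spheres, superconcentration therefore implies chaos at every activity $z$. The converse holds for $zC_\phi<1$, because $\gamma\ge1-b_-$. Gaps in larger ranges of activity are studied in \cite{KKO,KVZ,GJM}, and any such bound can be inserted in Theorem \ref{thm:eqv}.

\emph{Finite-range interactions.} If $\kappa\le z$ has range $R$, then $b\le z\omega_dR^d$. This includes attractive and many-body models such as the area-interaction process. Taking for $\lambda$ the counting measure on a finite graph of bounded degree covers, in the same way, the hard-core and Ising models at any fixed values of their parameters.

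\emph{Determinantal processes.} Let $K$ be a continuous nonnegative definite kernel on a cube, with operator norm $\|K\|<1$, and put $J=K(1-K)^{-1}$. The determinantal process with kernel $K$ has density proportional to $\det[J(x,y)]_{x,y\in\mu}$, see \cite{GY}. By Mercer's theorem, $J(x,y)=(e_x,e_y)$ for vectors $e_x\in\ell^2$ such that $\int|(f,e_y)|^2\dd y\le\|J\|\,|f|^2$ for all $f\in\ell^2$. Let $\pi$ project onto the orthogonal complement of $\{e_y:y\in\mu\}$. Then $\kappa(x,\mu)=|\pi e_x|^2$ and
\[
\kappa(x,\mu)\big(\kappa(y,\mu)-\kappa(y,\mu+\delta_x)\big)=|(\pi e_x,\pi e_y)|^2=|(\pi e_x,e_y)|^2 .
\]
This kernel is nonnegative definite, so $b_-=0$ and $\gamma\geq1$. Integrating in $y$ gives $b\le\|J\|$. Hence
\[
(1-\|K\|)\,S(F)\le\Var(F)\le S(F),
\]
and chaos is equivalent to superconcentration whenever $\sup_s\|K_s\|<1$.

\subsection{Pivotal points of increasing events}

\begin{corollary}
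Let $F$ be the indicator of an increasing event, with $\E|\cP^0|<\infty$. Then
\[
\E|\cP^0\cap\cP^t|\le\frac{1+b_+}{4et},\qquad t>0.
\]
Along a family with $\sup_sb_s<\infty$, the pivotal sets are chaotic as soon as $\E|\cP^0|\to\infty$.
\end{corollary}

\begin{proof}
Here $O_t(DF)=\E|\cP^0\cap\cP^t|$, $\cE(F)=\E|\cP^0|$ and $\Var(F)\le1/4$. Apply Theorem \ref{thm:eqv}(i), first with $\delta=t$ and then with $\delta=(\E|\cP^0|)^{-1/2}$.
\end{proof}

For box crossings in critical Poisson percolation, \cite[Theorem 3.1]{BO} obtains $\E|\cP^0|\to\infty$ from four-arm estimates. For Gibbsian percolation, the corollary reduces chaos to the same static property. We do not prove that property here.

\subsection{Small degrees and small components in random geometric graphs}

Let $\eta$ be the Gibbs process \eqref{eq:pair} on the torus $\R^d/n\mathbb Z^d$, where $z>0$ is arbitrary and $\phi\ge0$ vanishes on $(R,\infty)$. Join two points when their distance is at most $r$. Fix $k\ge1$ and a connected graph $\Gamma$ with $k$ vertices. Let $I_k$ be the number of vertices of degree less than $k$, and let $J_\Gamma$ be the number of components isomorphic to $\Gamma$. Then $DI_k=g_1-g_2$, where
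\[
g_1(x,\mu)=\one\{\mu(B(x,r))<k\},\qquad g_2(x,\mu)=\#\{y\in\mu\cap B(x,r):\mu(B(y,r))=k\}.
\]
The function $\one\{g_2>0\}$ describes the set of vertices that have a neighbour of degree $k$.

\begin{theorem}\label{thm:rgg}
There are $c,C,r_0>0$, depending only on $d,k,z,R$, such that the following holds for $r_0\le r<n/2$ and $F\in\{I_k,J_\Gamma\}$.
\begin{enumerate}[(i)]
\item If $v$ is $DF$, $\one\{DF\neq0\}$ or $\one\{g_2>0\}$, then $e^tO_t(v)\le Ce^{-c\min(t,1)r^d}\|v\|^2$ for all $t\geq0$. Moreover,
\[
\Var(F)\le C(1+\gamma^{-1})\,r^{-d}\,\cE(F).
\]
\item If $v$ is $DI_k$ or $\one\{DI_k\ne0\}$, then $e^tO_t(v)\ge e^{-Ctr^d}\|v\|^2$ for all $t\geq0$.
\item We have $c\,\E I_k\le\Var(I_k)\le C(1+\gamma^{-1})\,\E I_k$.
\end{enumerate}
\end{theorem}

So, at every activity, the pivotal set of $I_k$ passes from stability to chaos at times of order $r^{-d}$. The setting of \cite{BO} is $\phi=0$, $z=1$, $n^d=s$ and $r^d=sr_s^d$. There, part (i) replaces the polynomial rate of \cite[Theorem 3.2(iii)]{BO} by an exponential one. It also supplies the chaotic set for $\Gamma$-components that is anticipated after \cite[Theorem 3.3]{BO}. For Poisson input and $k=1$, more precise variance asymptotics than (iii) are given in \cite{PY}.

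The proof uses the process $(x,\xi^t)$ in which $x$ is held fixed, while $\xi^t$ has unit death rates and birth rate $\kappa(y,\xi^t+\delta_x)\,\dd y$. By Section \ref{sec:prelim}, it is reversible for $\Cm$, and its semigroup $\tilde P_t$ satisfies $e^tO_t(v)=\langle v,\tilde P_tv\rangle$.

\begin{proof}[Proof of (i)]
Let $r\ge4R$, and let $B$ be a ball of radius between $r/2$ and $r$. On the concentric ball of radius $r/4$, we have $\kappa(y,\mu)=z$ unless $y$ is within distance $R$ of a point of $\mu\cap B$. Hence $\int_B\kappa(y,\mu)\dd y\ge z\omega_d((r/4)^d-R^d\mu(B))$. We can therefore choose $\beta>0$ and $r_0$ such that, for $r\geq r_0$, the number $M=\beta r^d$ is at least $\max(k,2)$ and
\begin{equation}\label{eq:birth}
\int_B\kappa(y,\mu)\,\dd y\ge4M\qquad\text{whenever }\mu(B)\le M+1 .
\end{equation}
Let $\psi(\mu)=2^{-\mu(B)}$. The generator of $\xi$ maps $\psi$ to the bounded function
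\[
\psi(\mu)\Big(\mu(B)-\frac12\int_B\kappa(y,\mu+\delta_x)\,\dd y\Big)\le-M\psi(\mu)+2M2^{-M}.
\]
For $\mu(B)\le M$ this inequality follows from \eqref{eq:birth}. For $\mu(B)>M$ it holds because $m2^{-m}$ decreases on $[2,\infty)$. By Dynkin's formula, $\tilde P_t\psi\le e^{-Mt}+2^{1-M}$. So, from any initial state,
\[
\P(\xi^t(B)\le k)\le2^k(e^{-Mt}+2^{1-M}).
\]

Each $v$ in the statement vanishes at $(x,\mu)$ unless $\mu(B(y,r))\le k$ for some $y\in B(x,r)$. For $I_k$ this is clear from $g_1$ and $g_2$. If $D_xJ_\Gamma(\mu)\neq0$, then either $x$ lies in a $\Gamma$-component of $\mu+\delta_x$, and we take $y=x$, or $x$ is adjacent to a vertex $y$ of a $\Gamma$-component of $\mu$.

Cover $B(x,r)$ by at most $5^d$ balls of radius $r/2$, using translates of one fixed covering. A ball of this covering that contains $y$ is contained in $B(y,r)$. Thus $v$ is supported on the set $V$ of pairs $(x,\mu)$ for which one of these balls contains at most $k$ points of $\mu$. We have
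\[
2v(x,\xi^0)v(x,\xi^t)\le v(x,\xi^0)^2\one_V(x,\xi^t)+v(x,\xi^t)^2\one_V(x,\xi^0),
\]
and so reversibility gives
\[
\langle v,\tilde P_tv\rangle\le\int v^2\,\tilde P_t\one_V\,\dd\Cm\le5^d2^k(e^{-Mt}+2^{1-M})\|v\|^2 .
\]
This is the first claim. Integrating against $e^{-t}\dd t$ gives $S(F)\le Cr^{-d}\cE(F)$. The second claim follows from \eqref{eq:var}, since $b\le z\omega_dR^d$.
\end{proof}

\begin{proof}[Proof of (ii)]
Each ball of the covering above contains at most $k$ of the points counted by $g_2$, so $g_2$ and $|v|$ are at most $5^dk$. Also, $v(x,\mu)$ depends on $\mu$ only inside $B_x=B(x,2r)$. Hence $v(x,\xi^t)=v(x,\xi^0)$ unless a birth or a death occurs in $B_x$ during $[0,t]$. This event is invariant under time reversal. Given $\xi^0=\mu$, its probability is at most $t(z|B_x|+\mu(B_x))$, where $|B_x|$ is the volume of $B_x$. Therefore
\begin{equation}\label{eq:stab}
\|v\|^2-\langle v,\tilde P_tv\rangle\le2t\int v^2\,\big(z|B_x|+\mu(B_x)\big)\,\dd\Cm .
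\end{equation}
By \eqref{eq:GNZ}, $j\,\P(\eta(B_x)=j)\le z|B_x|\,\P(\eta(B_x)=j-1)$. It follows that $\P(\eta(B_x)=0)\ge e^{-z|B_x|}$ and $\E2^{\eta(B_x)}\le e^{2z|B_x|}$. When $\mu(B_x)=0$, we have $v=1$ and $\kappa=z$. Consequently
\[
\|v\|^2\ge zn^de^{-z|B_0|},\qquad\int v^2\,2^{\mu(B_x)}\,\dd\Cm\le(5^dk)^2zn^de^{2z|B_0|}.
\]
Jensen's inequality for the probability measure $v^2\dd\Cm/\|v\|^2$ now yields $\int v^2\mu(B_x)\,\dd\Cm\le Cr^d\|v\|^2$. By \eqref{eq:stab}, the function $\rho(t)=\langle v,\tilde P_tv\rangle/\|v\|^2$ satisfies $\rho(t)\ge1-Ctr^d$. It is the Laplace transform of a probability measure, so $\rho(t)\ge\rho(t/m)^m$ for all integers $m\ge1$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of (iii)]
By (i) and (ii), $S(I_k)\asymp r^{-d}\cE(I_k)$. In view of \eqref{eq:var}, it suffices to show that $\cE(I_k)\asymp r^d\,\E I_k$. Let $n_j$ be the number of vertices of degree $j$. Count the ordered pairs of adjacent vertices $(x,y)$ in which $y$ has degree $j+1$, and apply \eqref{eq:GNZ} to $x$. For $j<k$, \eqref{eq:birth} and $\kappa\le z$ give
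\[
(j+1)\,\E n_{j+1}=\E\sum_{y\in\eta:\,\deg y=j}\int_{B(y,r)}\kappa(x,\eta)\,\dd x\asymp r^d\,\E n_j .
\]
Hence $\E n_{k-1}\asymp\E I_k$. Since $g_2$ is bounded, nonnegative and integer valued,
\[
\|g_2\|^2\asymp\int g_2\,\dd\Cm=k\,\E n_k\asymp r^d\,\E I_k .
\]
Finally $\|g_1\|^2=\E I_k$, so $\cE(I_k)=\|g_1-g_2\|^2\asymp r^d\,\E I_k$ if $r_0$ is large enough.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

Section \ref{sec:prelim} introduces the operators to be compared. Sections \ref{sec:eqvproof}, \ref{sec:fineproof} and \ref{sec:infproof} prove the results of Sections \ref{sec:eqv}, \ref{sec:fine} and \ref{sec:inf}.

\subsection{Preliminaries on the Glauber dynamics}\label{sec:prelim}

Let $\eta$ be a finite Gibbs process with $b<\infty$. Then $\Cm(\dd x,\dd\mu)=p(\mu+\delta_x)\lambda(\dd x)\Pi(\dd\mu)$ is a finite measure, so bounded functionals belong to $\dom D$. We have $p(0)>0$ and
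\[
\int\kappa(y,0)\,\lambda(\dd y)=\frac{\P(\eta(\X)=1)}{\P(\eta=0)}<\infty .
\]
By \eqref{eq:b}, the total birth rate grows at most linearly in $\mu(\X)$. The Glauber dynamics is thus a non-explosive jump process, and \eqref{eq:GNZ} is its detailed balance condition (see \cite{Pre}). Its semigroup on $L^2(\P_\eta)$, where $\P_\eta$ is the law of $\eta$, is $P_t=e^{-tL}$ with $L\ge0$ self-adjoint.

The same applies to the process $(x,\xi^t)$ on $\{(x,\mu):p(\mu+\delta_x)>0\}$ in which $x$ is fixed and $\xi^t$ follows the Glauber dynamics of $p(\cdot+\delta_x)$. It is reversible for $\Cm$. Denote its semigroup by $\tilde P_t$, and define the self-adjoint operator $A\ge1$ on $L^2(\Cm)$ by $e^{-tA}=e^{-t}\tilde P_t$.

A particle $x\in\eta$ survives until time $t$ with probability $e^{-t}$. Given that it does, the other particles evolve as $\xi$. By \eqref{eq:GNZ}, therefore,
\begin{equation}\label{eq:overlap}
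O_t(v)=\langle v,e^{-tA}v\rangle,\qquad S(F)=\langle DF,A^{-1}DF\rangle,
\end{equation}
and for $h\ge0$,
\begin{equation}\label{eq:surv}
\E\sum_{x\in\eta\cap\eta^t}h(x,\eta-\delta_x)=\E\sum_{x\in\eta\cap\eta^t}h(x,\eta^t-\delta_x)=e^{-t}\int h\,\dd\Cm .
\end{equation}

Next,
\[
\langle v',Hv\rangle=\E\int_{\X^2}v'(x,\eta)v(y,\eta)\Big(\kappa(x,\eta)\kappa(y,\eta)-\frac{p(\eta+\delta_x+\delta_y)}{p(\eta)}\Big)\lambda^2(\dd x,\dd y).
\]
The bracket is symmetric in $x$ and $y$, and the integral of its absolute value in $y$ is at most $b\,\kappa(x,\eta)$. By the Cauchy--Schwarz inequality, $H$ is a symmetric operator of norm at most $b$. By \eqref{eq:b}, it also maps bounded functions to bounded functions. The operator
\[
\Delta=A+H
\]
is thus self-adjoint on the domain of $A$.

For a Poisson process we define $L$ and $A$ in the same way, and \eqref{eq:overlap} and \eqref{eq:surv} hold for the same reason. In that case $\Delta=A=1+L$, acting on the variable $\mu$.

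The next proposition is the form of the Helffer--Sj\"ostrand and Bochner identities \cite{HS,KL,BCDP,KKO} that we need. We include a proof, since we require it at every activity and need positivity on all of $L^2(\Cm)$. The second moment computed in the proof is essentially the variance formula for innovations in \cite{BMP}.

\begin{prop}\label{prop:key}
Let $F\in\dom D$, and let $\sigma_F$ be the spectral measure of $L$ at $F-\E F$, which has total mass $\Var(F)$.
\begin{enumerate}[(a)]
\item $\Delta\ge0$.
\item The spectral measure of $\Delta$ at $DF$ is $\theta\,\sigma_F(\dd\theta)$.
\item $\sigma_F$ is carried by $(0,\infty)\cap[\gamma,\infty)$, and $\gamma\ge1-b_-$.
\end{enumerate}
\end{prop}

\begin{proof}
For a Poisson process, let $f_n$ be the kernels of the Wiener--It\^o expansion of $F$. Then $\sigma_F=\sum_{n\ge1}n!\|f_n\|_{L^2(\lambda^n)}^2\delta_n$ and $O_t(DF)=\sum_{n\ge1}n\,n!\|f_n\|_{L^2(\lambda^n)}^2e^{-nt}$, see \cite[Section 4.2]{BO}. This gives all the claims.

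Now let $\eta$ be a finite Gibbs process. For bounded measurable functions $v(x,\mu)$ and $w(x,y,\mu)$, put
\begin{align*}
D^*v(\mu)&=\sum_{y\in\mu}v(y,\mu-\delta_y)-\int v(y,\mu)\,\kappa(y,\mu)\,\lambda(\dd y),\\
Tw(x,\mu)&=\sum_{y\in\mu}w(x,y,\mu-\delta_y)-\int w(x,y,\mu)\,\kappa(y,\mu+\delta_x)\,\lambda(\dd y),\\
\nabla v(x,y,\mu)&=v(x,\mu+\delta_y)-v(x,\mu),\qquad w^\top(x,y,\mu)=w(y,x,\mu).
\end{align*}
The pointwise generators of our two jump processes are $-\cL$ and $-\tilde\cL$, where $\cL=D^*D$ and $\tilde\cL=T\nabla$. We use a standard property of non-explosive jump processes. For $a>0$ and bounded $f$, the function $g=\int_0^\infty e^{-at}P_tf\,\dd t$ is the unique bounded solution of $(a+\cL)g=f$, and likewise for $\tilde P_t$ and $\tilde\cL$. Indeed, conditioning on the first jump gives the equation. A bounded solution with $f=0$ is at most $\|g\|_\infty\E e^{-a\tau_j}$ in absolute value, where $\tau_j\to\infty$ is the time of the $j$-th jump, so it vanishes.

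Subtracting $D^*v(\mu)$ from
\[
D^*v(\mu+\delta_x)=v(x,\mu)+\sum_{y\in\mu}v(y,\mu+\delta_x-\delta_y)-\int v(y,\mu+\delta_x)\,\kappa(y,\mu+\delta_x)\,\lambda(\dd y)
\]
gives the pointwise identity
\begin{equation}\label{eq:comm}
DD^*v=v+T\big((\nabla v)^\top\big)+Hv .
\end{equation}

(a) The measure $\Cm_2=p(\mu+\delta_x+\delta_y)\lambda(\dd x)\lambda(\dd y)\Pi(\dd\mu)$ is finite and symmetric in $x,y$. Apply \eqref{eq:GNZ} to the densities $p$ and $p(\cdot+\delta_x)$. For bounded $v,w$, and for $G$ of at most linear growth in $\mu(\X)$, we get
\[
\E[G\,D^*v]=\langle DG,v\rangle,\qquad\langle v,Tw\rangle=\int\nabla v\cdot w\,\dd\Cm_2 .
\]
All integrals converge absolutely because $\E\,\eta(\X)^2<\infty$. Take $G=D^*v$. By \eqref{eq:comm}, the Cauchy--Schwarz inequality and the symmetry of $\Cm_2$,
\[
0\le\E(D^*v)^2=\|v\|^2+\int\nabla v\cdot(\nabla v)^\top\dd\Cm_2+\langle v,Hv\rangle\le\langle v,(1+\tilde\cL)v+Hv\rangle .
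\]
If $v=A^{-1}f$ with $f$ bounded, then $v$ is bounded and $(1+\tilde\cL)v=f=Av$. The right side then equals $\langle v,\Delta v\rangle$. Such $v$ form a core for $A$, because bounded functions are dense in $L^2(\Cm)$. Hence $\Delta\ge0$.

(b) Let $F$ be bounded and centred, and let $a>0$. Let $G$ be the bounded solution of $(a+\cL)G=F$, and put $v=DG$. Then $\nabla v$ is symmetric in $x,y$, so \eqref{eq:comm} gives $D\cL G=(1+\tilde\cL)v+Hv$. Thus $(1+\tilde\cL)v=DF-av-Hv$. The right side is bounded, so uniqueness gives $v=A^{-1}(DF-av-Hv)$. In other words, $v=(a+\Delta)^{-1}DF$. It follows that
\begin{equation}\label{eq:res}
\langle DF,(a+\Delta)^{-1}DF\rangle=\E[F\,\cL G]=\E[F(F-aG)]=\int\frac\theta{a+\theta}\,\sigma_F(\dd\theta).
\end{equation}
For general $F\in\dom D$, let $F^{(m)}=\max(-m,\min(F,m))$. By dominated convergence, $F^{(m)}\to F$ in $L^2(\P_\eta)$ and $DF^{(m)}\to DF$ in $L^2(\Cm)$. So the two ends of \eqref{eq:res} agree for all $F\in\dom D$. Multiplying by $a$ and letting $a\to\infty$ gives $\int\theta\,\sigma_F(\dd\theta)=\cE(F)<\infty$. A finite measure on $[0,\infty)$ is determined by its Stieltjes transform, which proves (b).

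(c) The empty configuration has positive probability under $\P_\eta$. From any state, the process is empty at time $1$ with positive probability. If $LG=0$, then $G(\eta^1)=G(\eta)$ almost surely, so $G$ is almost surely constant. Hence $\sigma_F(\{0\})=0$.

For bounded $F$, apply the definition of $\gamma$ and part (b) to $P_tF$. This gives
\[
\int(\theta-\gamma)\,e^{-2t(\theta-\gamma)}\,\sigma_F(\dd\theta)\ge0 .
\]
Letting $t\to\infty$ shows that $\sigma_F((0,\gamma))=0$, and this extends to all $F$ by density. Finally, $\Delta\ge1-b_-$ and (b) show that $\sigma_F$ is carried by $[1-b_-,\infty)$. So $(1-b_-)\Var(F)\le\cE(F)$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:eqv}}\label{sec:eqvproof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Put $u=DF$. If $X$ is self-adjoint and bounded below by a positive constant, then
\[
\langle u,X^{-1}u\rangle=\sup_{v\in\dom X}\{2\langle u,v\rangle-\langle v,Xv\rangle\}.
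\]
So $X\le Y$ implies $\langle u,Y^{-1}u\rangle\le\langle u,X^{-1}u\rangle$ for two such operators with the same domain. We combine this with \eqref{eq:overlap} and Proposition \ref{prop:key}.

Since $A\ge1$, we have $0\le\Delta\le A+b_+\le(1+b_+)A$. For $a>0$ it follows that
\[
\langle u,(a+(1+b_+)A)^{-1}u\rangle\le\langle u,(a+\Delta)^{-1}u\rangle=\int\frac{\theta}{a+\theta}\,\sigma_F(\dd\theta)\le\Var(F).
\]
Letting $a\downarrow0$ gives the lower bound in \eqref{eq:var}. Since $1\le A\le\Delta+b_-$, we also have
\[
S(F)\ge\langle u,(\Delta+b_-)^{-1}u\rangle=\int\frac\theta{\theta+b_-}\,\sigma_F(\dd\theta)\ge\frac\gamma{\gamma+b_-}\Var(F),
\]
which is the upper bound.

For \eqref{eq:loc}, let $q=\langle u,(1+\Delta)^{-1}u\rangle=\int\frac\theta{1+\theta}\,\sigma_F(\dd\theta)$. We have $\cV(F)=\int(1-e^{-\theta})\,\sigma_F(\dd\theta)$ and
\[
\frac\theta{1+\theta}\le1-e^{-\theta}\le\frac{2\theta}{1+\theta},\qquad\theta\ge0,
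\]
so $q\le\cV(F)\le2q$. The inequalities $1+\Delta\le(2+b_+)A$ and $A\le\max(1,b_-)(1+\Delta)$ give $S(F)/(2+b_+)\le q\le\max(1,b_-)S(F)$.
\end{proof}

It remains to relate chaos to $S(F)$. The following lemma sharpens the argument of \cite[Theorem 3.5]{Cha} and \cite[Theorem 2.1]{BO}.

\begin{lemma}\label{lem:rates}
Let $F\in\dom D$ and $\delta>0$.
\begin{enumerate}[(a)]
\item $e^tO_t(DF)\le e^{\delta-1}S(F)/\delta$ for all $t\ge\delta$.
\item If $F$ is $(\eps,\delta)$-chaotic with $0<\eps<1$, then
\[
S(F)\le\Big(\eps+\frac\delta{\delta+\log(1/\eps)}\Big)\cE(F).
\]
\end{enumerate}
Consequently, a family $(F_s)$ is chaotic if and only if $S(F_s)\ll\cE(F_s)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the spectral measure of $A$ at $DF$, which is carried by $[1,\infty)$. By \eqref{eq:overlap},
\[
f(t):=e^tO_t(DF)=\int e^{-(\theta-1)t}\,\nu(\dd\theta),\qquad S(F)=\int\theta^{-1}\,\nu(\dd\theta).
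\]
Thus $f$ is nonincreasing and log-convex, with $f(0)=\cE(F)$. Part (a) follows from $\theta\delta e^{-\theta\delta}\le e^{-1}$. In (b), log-convexity gives $f(t)\le\eps^{t/\delta}f(0)$ for $t\le\delta$, while $f(t)\le\eps f(0)$ for $t\ge\delta$. Hence
\[
S(F)=\int_0^\infty e^{-t}f(t)\,\dd t\le f(0)\int_0^\infty e^{-t}(\eps+\eps^{t/\delta})\,\dd t,
\]
which is the stated bound. For the last claim, use (b) in one direction, and (a) with $\delta_s=(S(F_s)/\cE(F_s))^{1/2}$ in the other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eqv}]
Parts (i) and (ii) follow from Lemma \ref{lem:rates} and \eqref{eq:var}. Part (iii) follows from the lemma, \eqref{eq:loc} and $\cV(F)\le\Var(F)$.

In (iv), a uniform gap is sufficient by (ii) and (iii). Suppose instead that $\gamma_{s_j}\to0$ along a sequence $s_j\to\infty$. Let $(F_s)$ be a chaotic family, normalised so that $\cE(F_s)=1$. Choose functionals $G_j\in\dom D$ of $\eta_{s_j}$ with $\Var(G_j)=1$ and $\cE(G_j)\to0$. After a change of sign we may assume that $\Cov(F_{s_j},G_j)\ge0$. Both $\cE^{1/2}$ and $S^{1/2}$ are seminorms, and $S\le\cE$. Therefore
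\[
\cE(F_{s_j}+G_j)\to1,\qquad S(F_{s_j}+G_j)\to0,\qquad\Var(F_{s_j}+G_j)\ge1 .
\]
Replacing $F_{s_j}$ by $F_{s_j}+G_j$ for large $j$ gives a family that is chaotic but not superconcentrated.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:set}]
For $x\in\eta\cap\eta^t$, let $m_x$ and $M_x$ be the smaller and the larger of $|D_x^-F(\eta)|$ and $|D_x^-F(\eta^t)|$. Then $\E|\cW^0|=\cE(F)$ and $\E|\cW^0\cap\cW^t|=\E\sum_xm_x^2$. The sign condition gives $O_t(DF)=\E\sum_xm_xM_x$, and \eqref{eq:surv} gives $\E\sum_xM_x^2\le2e^{-t}\cE(F)$. By the Cauchy--Schwarz inequality,
\[
e^t\,\E|\cW^0\cap\cW^t|\le e^tO_t(DF)\le\big(2\,\cE(F)\,e^t\,\E|\cW^0\cap\cW^t|\big)^{1/2}.
\]
This proves the two implications. The last assertion follows from Theorem \ref{thm:eqv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fine}}\label{sec:fineproof}

Let $u=DF$. We have $c_F(t)=\int e^{-t\theta}\sigma_F(\dd\theta)$, so Proposition \ref{prop:key}(b) gives $-c_F'(t)=\langle u,e^{-t\Delta}u\rangle$. By Duhamel's formula,
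\[
e^{-tA}-e^{-t\Delta}=\int_0^te^{-\tau A}He^{-(t-\tau)\Delta}\,\dd\tau .
\]
Since $A\ge1$ and $\Delta\ge0$, the right side has norm at most $b(1-e^{-t})$. This gives the first bound.

For the second, we may assume that $\int_0^\infty c_F(\tau)\,\dd\tau=\int\theta^{-1}\sigma_F(\dd\theta)$ is finite. By Proposition \ref{prop:key}, we can then write $u=\Delta w$, where $\|w\|^2=\int_0^\infty c_F(\tau)\,\dd\tau$ and $\langle w,\Delta w\rangle=\Var(F)$. Substituting $u=Aw+Hw$ in \eqref{eq:overlap}, we obtain
\[
S(F)=\Var(F)+\langle w,Hw\rangle+\langle Hw,A^{-1}Hw\rangle .
\]
The last two terms are at most $b\|w\|^2$ and $b^2\|w\|^2$ in absolute value. \qed

\subsection{Proof of Theorem \ref{thm:inf}}\label{sec:infproof}

We use the usual graphical construction, as in \cite{GK}. Births are proposed by a Poisson process of intensity $z$ on $\R^d\times(0,\infty)$. A proposal at $y$ is accepted if its independent uniform mark is below $\kappa(y,\cdot)/z$, evaluated at the current state. Initial points and proposals have independent standard exponential lifetimes. Let $\eta^{m,t}$ be the process that uses only the proposals in $\Lambda_m=[-m,m]^d$ and keeps the points outside $\Lambda_m$ frozen.

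Fix a bounded window and a time $t$. Consider the chains of proposals that start in the window before time $t$ and go backwards in time with spatial steps of length at most $R$. The expected number of such chains with $j$ members is at most a constant times $(z\omega_dR^dt)^j/j!$. So there are almost surely finitely many chains. The evolution in the window is determined by these chains and by the initial points within distance $R$ of them or of the window. It is therefore the same for all large $m$, and this defines $\eta^t$.

Define $\cV^m$, $O^m_t$ and $S^m$ using $\eta^{m,t}$, with the sum in the overlap restricted to $x\in\Lambda_m$. Given $\eta|_{\Lambda_m^c}$, we have a finite Gibbs process with $b\le z\omega_dR^d$. Averaging over the boundary condition shows that \eqref{eq:loc} holds for $\cV^m(F)$ and $S^m(F)$, with $z\omega_dR^d$ in place of $b_\pm$.

Call $G(\mu)$ or $v(x,\mu)$ \emph{local} if it is bounded and depends on $\mu$ only within a bounded set. For $v$, we also require that it vanishes for $x$ outside a bounded set. For local functions, dominated convergence gives $\cV^m(G)\to\cV(G)$ and $O^m_t(v)\to O_t(v)$. Testing on local functions also shows that $\eta^t$ has the law of $\eta$ and that \eqref{eq:surv} holds in the limit. Hence the quadratic forms $\cV^m$ and $\cV$ are bounded by $2\,\E G^2$, and $O_t^m$ and $O_t$ are bounded by $e^{-t}\|v\|^2$. Local functions are dense in $L^2(\P_\eta)$ and in $L^2(\Cm)$, so the convergence holds on these whole spaces. In particular $\cV^m(F)\to\cV(F)$, and dominated convergence in $t$ gives $S^m(F)\to S(F)$. This proves \eqref{eq:loc}.

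Part (a) of Lemma \ref{lem:rates} is preserved by averaging and by this limit. So are the monotonicity and log-convexity of $e^tO_t(DF)$, which are all that the proof of part (b) uses. The lemma therefore remains valid, and a family is chaotic if and only if $\cV(F_s)\ll\cE(F_s)$. Finally, $\cV(F)=\Var(F)-c_F(1)$. This is always at most $2\Var(F)$, and under the last hypothesis of the theorem it is at least $(1-e^{-\gamma})\Var(F)$. The remaining assertions follow. \qed

\end{document}
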